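# Minimizing Groundings of Logic Programs under Strong Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study how the smallest strongly equivalent form of a grounding grows with the domain. Fix a function-free disjunctive program whose instances are not all tautologies, and instantiate it in every possible way over $n$ elements. If its only built-in comparisons are $=$ and $\neq$, then the smallest strongly equivalent ground program has $(\sigma+o(1))n^d$ rules, where $\sigma>0$ and $d$ is a computable integer. Moreover, merely deleting instances is optimal up to a constant factor. If order comparisons are allowed, the smallest strongly equivalent set of instances still has $(\tau+o(1))n^d$ rules, with $\tau>0$ and $d$ a computable integer. Replacing instances by new rules, however, can then save a polynomial factor, and can lead to exponents with any rational fractional part. With or without order, deciding whether $d$ is at least a given number is NEXPTIME-complete.

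## 1. Introduction

In this paper we ask how many rules the grounding of a logic program really needs, if it may be simplified in any way that preserves strong equivalence.

The question comes from the work of Lin and Chen (2007). They studied the *k-m-n problems*, which ask when $m$ rules can be replaced by $n$ rules in the presence of $k$ others. They also pointed out where opportunities for such simplifications come from: a sensible rule with variables can have useless instances. In their example, a rule for Hamiltonian circuits, $n$ of the $n^2$ instances are tautologies. This leaves open what would remain of a grounding if the solutions to all the $k$-$m$-$n$ problems were available. It also leaves open whether replacing rules is then worth much more than deleting them.

Earlier work on redundancy addresses other questions. Eiter, Fink, Tompits, Traxler, and Woltran (2006) and Fink, Pichler, Tompits, and Woltran (2007) studied when a whole non-ground rule can be removed or replaced. Janhunen (2008) gave a method for removing redundant rules from a given ground program. Grounders reduce their output by using the input facts (Kaminski & Schaub, 2023), and rewriting tools do so by introducing auxiliary predicates (Bichler, Morak, & Woltran, 2016; Beiser, Hecher, & Woltran, 2025). These last two techniques do not in general preserve strong equivalence, so their output cannot be reused in an arbitrary context. We know of no earlier result that gives the optimal growth rate under strong equivalence.

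The closest results are in combinatorics, and concern the fewest edges from which a complete hypergraph can be generated by repeatedly completing copies of a fixed hypergraph. Tuza (1992) showed that this *weak saturation number* has an integer exponent. Shapira and Tyomkyn (2023) showed that it has a leading coefficient, and Terekhov (2025) gave a short proof. We borrow two ideas from this work: keeping what lies mostly within a fixed set of elements, and combining small solutions by a covering design. Our setting has three further difficulties. Rules may follow from one another through arbitrary reasoning with disjunction and negation. The simplified program may contain new rules of unbounded length. And the domain may be ordered.

Our results concern function-free programs and their full instantiations. Leaving aside programs whose instances are all tautologies, they are as follows.

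1. Without order comparisons, the optimum is asymptotic to a positive constant times $n^d$, for a computable integer $d$. Deletion alone attains this exponent (Theorem 3).
2. With order comparisons, the optimum for deletion still has this form (Theorem 4).
3. With order comparisons, the optimum for replacement encodes extremal problems about graphs. For one program, deletion must leave $\Theta(n^{10})$ rules, while the optimum is $\Theta(n^{17/2})$ (Theorem 5 and Corollary 1).

Section 2 fixes the notation and Section 3 states the problem. Section 4 proves some general results, which Section 5 uses to obtain the three results above. Section 6 considers how to carry out the simplification and what it costs to find $d$. Section 7 concludes.

## 2. Logic Programs and Their Groundings

A *ground rule* $r$ has the form $Hd_r\leftarrow Ps_r, not\ Ng_r$, where $Hd_r$, $Ps_r$ and $Ng_r$ are finite, possibly empty, sets of atoms, and the head is read as a disjunction. A *ground program* is a finite set of such rules. Two ground programs $P$ and $Q$ are *strongly equivalent*, written $P\simeq_{se}Q$, if $P\cup R$ and $Q\cup R$ have the same answer sets (Gelfond & Lifschitz, 1991) for every ground program $R$.

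We need only the following description of this relation. A *valuation* $I$ gives each atom a value in $\{0,1,2\}$. It *violates* $r$ if one of these conditions holds:

$$I=2\text{ on }Ps_r,\qquad I=0\text{ on }Ng_r,\qquad I\le 1\text{ on }Hd_r;\tag{1}$$

$$I\ge 1\text{ on }Ps_r,\qquad I=0\text{ on }Ng_r,\qquad I=0\text{ on }Hd_r.\tag{2}$$

It is a *model* of $P$ if it violates no rule of $P$, and a *countermodel* otherwise. A *tautology* is a rule that no valuation violates.

**Theorem 1** (Lifschitz, Pearce, & Valverde, 2001; Lin, 2002) *$P\simeq_{se}Q$ iff $P$ and $Q$ have the same models.*

Valuations with values in $\{0,2\}$ behave as classical truth assignments. If $P$ does not contain $not$, then $I$ is a model of $P$ iff both $\{A: I(A)=2\}$ and $\{A:I(A)\ge1\}$ are classical models of it. So two programs without $not$ are strongly equivalent iff they are classically equivalent.

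A *program* $\Pi$ is a finite set of rules whose atoms may have variables and constants as arguments, but no function symbols. Bodies may also contain the comparisons $=$, $\neq$, $<$ and $\le$. Every variable of a rule must occur in one of its atoms. We call $\Pi$ *order-free* if it uses neither $<$ nor $\le$. Throughout, $K$ is the set of constants of $\Pi$, and $v\ge1$ bounds both the arities of its predicates and the number of variables in each rule.

Let $D$ be a finite linearly ordered set disjoint from $K$. We order $K$ in a fixed way and place it below $D$. An *instance over $D$* is obtained from a rule by substituting elements of $K\cup D$ for its variables so that the comparisons are true, and then dropping the comparisons. The *grounding* $G(D)$ is the set of all these instances. We write $[n]=\{1,\dots,n\}$ and $G_n=G([n])$. A valuation *over $D$* is one defined on the atoms with predicates from $\Pi$ and arguments from $K\cup D$.

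The *support* of a ground atom or instance is the set of elements of $D$ occurring in it. It has at most $v$ elements. We use two facts without further mention:

- If $D'\subseteq D$, then $G(D')$ consists of the rules of $G(D)$ with support in $D'$.
- An increasing injection $h$ maps $G(D)$ onto $G(h(D))$. If $\Pi$ is order-free, every injection does.

## 3. The Problem

For a fixed program $\Pi$, let

$$s(n)=\min\{|Q| : Q\simeq_{se}G_n\},\qquad t(n)=\min\{|Q| : Q\subseteq G_n,\ Q\simeq_{se}G_n\},$$

where $|Q|$ is the number of rules of $Q$. In the definition of $s(n)$, the rules of $Q$ may have any length and mention any atoms.

The *deletion problem* is to find the growth of $t$, and the *replacement problem* is to find the growth of $s$. In Lin and Chen's terms, $t$ is the best size obtainable from the $k$-1-0 problems for all $k$, and $s$ is the best size obtainable from all the $k$-$m$-$n$ problems.

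We call $\Pi$ *nontrivial* if some instance of it is not a tautology. In that case $1\le s(n)\le t(n)\le |G_n|=O(n^v)$ for $n\ge v$. Otherwise $s$ and $t$ are zero. Constants in asymptotic notation may depend on $\Pi$.

For example, $p(X)\leftarrow p(Y)$ has $n^2$ instances, but $n$ instances that form a cycle through $[n]$ are enough. For the program

$$\{(\leftarrow p(X),q(X)),\ (\leftarrow p(X),not\ q(X))\},$$

no instance can be deleted, so $t(n)=2n$. However, the $n$ rules $\leftarrow p(x)$ are strongly equivalent to its grounding. Thus $s$ and $t$ can differ.

## 4. Some General Results

This section provides tools for lower bounds, for finding regular countermodels, and for proving that limits exist.

A *box* is a set of valuations obtained by restricting each atom separately to a subset of $\{0,1,2\}$. Boxes are closed under *mixing*: if a valuation agrees at each atom with some member of a box, then it belongs to the box.

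**Lemma 1** *The set of countermodels of $G_n$ over $[n]$ is a union of at most $2s(n)$ boxes.*

**Proof:** Take $Q\simeq_{se}G_n$ with $s(n)$ rules. Extend each valuation over $[n]$ by giving the value 0 to any other atoms of $Q$. By Theorem 1, the countermodels of $G_n$ are the valuations that satisfy (1) or (2) for some rule of $Q$. Each of these conditions defines a box. □

The next notion goes back to Ramsey's (1930) study of universal sentences.

**Definition 1** *Let $D$ be the disjoint union of a set $Z$ and linearly ordered sets $C_0,\dots,C_j$, called blocks. A* shift *is a map from a subset of $D$ into $D$ that fixes the elements of $Z$ and sends the elements of each $C_i$ into $C_i$ in a strictly increasing way. A valuation $I$ over $D$ is* homogeneous *if $I(h(A))=I(A)$ for every atom $A$ and every shift $h$ defined on the support of $A$.*

**Lemma 2** *One can compute from $\Pi$ a number $c$ with the following property. Let $|Z|\le v$ and $j\le v$. Let $B_0,\dots,B_j$ be ordered sets with at least $c$ elements each, disjoint from one another and from $Z$. Then for every valuation $I$ over $Z\cup B_0\cup\dots\cup B_j$, there are $v$-element sets $C_i\subseteq B_i$ such that $I$ is homogeneous over $Z\cup C_0\cup\dots\cup C_j$.*

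**Proof:** Let $b_i(1)<\dots<b_i(c)$ be elements of $B_i$. For $1\le k\le v$, color each subset $\{x_1<\dots<x_k\}$ of $[c]$ by the valuation that $I$ induces over $Z\cup(\{0,\dots,j\}\times[k])$ when $(i,l)$ is read as $b_i(x_l)$. The number of colors has a bound computable from $\Pi$. By Ramsey's theorem, for a computable $c$ there is a set $T\subseteq[c]$ of size $(j+1)v$ in which, for each $k\le v$, all $k$-subsets have the same color.

Split $T$ into sets $T_0<\dots<T_j$ of size $v$, and put $C_i=\{b_i(x):x\in T_i\}$. Different elements of $C_0\cup\dots\cup C_j$ have different indices $x$. A shift preserves both the order of these indices and the block numbers. Hence it preserves the values of atoms. □

Suppose that $I$ is homogeneous and that all blocks have size $v$. We can *stretch* $I$ by replacing each $C_i$ with any finite ordered set $C_i'$. The new valuation is defined by $I'(A)=I(h(A))$, where $h$ fixes $Z$ and maps the elements of $C_i'$ that occur in $A$ increasingly into $C_i$. By homogeneity, the choice of $h$ does not matter. If $C_i$ is an interval of $D$, then $C_i'$ takes its place in the order.

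**Lemma 3** *Let $I'$ be obtained by stretching $I$. Suppose that $\Pi$ is order-free, or that each block is an interval of $D$.*

(a) *If $I'$ violates an instance, then $I$ violates an instance that mentions exactly the same elements of $Z$.*

(b) *If $I$ violates an instance and every $C'_i$ has at least $v$ elements, then $I'$ violates an instance.*

**Proof:** An instance $r$ has at most $v$ elements in its support, so one map $h$ serves for all of its atoms. Under either assumption $h(r)$ is an instance, and $I'$ violates $r$ iff $I$ violates $h(r)$. This proves (a). For (b), embed each $C_i$ increasingly into $C_i'$ and take the image of the violated instance. □

We now describe the instances that we shall keep.

**Definition 2** *Let $L\ge1$. A* window *is a set $[x,x+L-1]\cap[n]$ with $x\in[n]$. The* ends *of $[n]$ are its first $L$ and its last $L$ elements. An instance in $G_n$ is* $(d,L)$-narrow *if its support is contained in the union of the ends and at most $d$ windows.*

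For fixed $d$ and $L$ there are $O(n^d)$ such instances.

The next proof adapts the covering argument of Shapira and Tyomkyn (2023) and Terekhov (2025), with intervals in place of single elements. It uses the following theorem of Rödl (1985). For fixed $M\ge d\ge0$ and $N\to\infty$, there is a family of $(1+o(1))\binom Nd/\binom Md$ subsets of $[N]$, each of size $M$, such that every subset of size at most $d$ is contained in one of them.

**Theorem 2** *Suppose that for every $n$, the set of $(d,L)$-narrow instances is strongly equivalent to $G_n$. Then $s(n)/n^d$ and $t(n)/n^d$ have finite limits.*

**Proof:** Let $f$ be $s$ or $t$. Fix an integer $\ell\ge1$, and fix $m$ so large that $M=\lfloor (m-2L)/(\ell+L)\rfloor>d$. For large $n$, let $N=\lceil n/\ell\rceil$ and

$$T_i=[(i-1)\ell+1,\ i\ell+L]\cap[n],\qquad i\in[N].$$

Every window lies in some $T_i$. Take a family given by Rödl's theorem. For each member $S$, the ends and the sets $T_i$ with $i\in S$ contain at most $m$ elements altogether. Extend these elements to a set $D_S\subseteq[n]$ of size $m$.

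The union of the programs $G(D_S)$ is a subset of $G_n$ that contains every narrow instance. So it is strongly equivalent to $G_n$. Each $G(D_S)$ is a copy of $G_m$, and can be replaced by $f(m)$ rules, which are instances when $f=t$. Therefore

$$\limsup_{n\to\infty}\frac{f(n)}{n^d}\le\frac{f(m)}{\ell^d\,d!\binom Md}<\infty.$$

As $m\to\infty$, we have $d!\binom Md\sim(m/(\ell+L))^d$. It follows that

$$\limsup_{n\to\infty}\frac{f(n)}{n^d}\le\Big(1+\frac L\ell\Big)^d\liminf_{m\to\infty}\frac{f(m)}{m^d}.$$

Now let $\ell\to\infty$. □

## 5. The Sizes of Smallest Groundings

We look for a homogeneous countermodel in which every violation involves certain places in the domain. The largest possible number of such places will be the exponent. We first treat order-free programs, where this solves both problems at once.

### 5.1 The Two Problems without Order

In this subsection $\Pi$ is order-free.

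**Definition 3** *A* $j$-witness *is a homogeneous valuation over $Z\cup C$, with $|Z|=j$ and a single block $C$ of size $v$, such that it violates some instance, and every instance that it violates mentions all elements of $Z$. The* degree *of $\Pi$ is the largest $j$ for which there is a $j$-witness, or 0 if there is none.*

The degree is at most $v$, and can be found by a finite search.

**Lemma 4** *Let $d$ be the degree of $\Pi$, and let $a=c+v$, with $c$ as in Lemma 2. Call an instance* anchored *if at most $d$ elements of its support lie outside $[a]$. If a valuation violates $r\in G_n$, then it violates an anchored instance of $G_n$ whose support is contained in the union of $[a]$ and the support of $r$.*

**Proof:** For $n\le a$ every instance is anchored, so let $n>a$. Suppose that $I$ violates $r$, and let $Z$ be the support of $r$. By Lemma 2, there is a $v$-element set $C\subseteq[a]\setminus Z$ such that $I$ is homogeneous over $Z\cup C$.

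Choose a minimal set $Z'\subseteq Z$ such that $I$ violates an instance $r'\in G(Z'\cup C)$. By minimality, every violated instance in $G(Z'\cup C)$ mentions all of $Z'$. So the restriction of $I$ to $Z'\cup C$ is a $|Z'|$-witness. Hence $|Z'|\le d$, and $r'$ is anchored. □

The matching lower bound must allow for rules that mention the whole domain. We show that even such a rule excludes only boundedly many of the countermodels obtained by moving a witness around.

**Lemma 5** *If there is a $j$-witness, then $s(n)\ge\binom nj/(2v^j)$ for all $n\ge v+j$.*

**Proof:** Let $I$ be a $j$-witness over $Z\cup C$. A *placement* is an injection $\pi$ from a subset of $Z$ into $[n]$. It is *total* if its domain is $Z$. Define a valuation $I_\pi$ over $[n]$ by restricting $I$ to $\mathrm{dom}(\pi)\cup C$, stretching $C$ to $[n]\setminus\mathrm{ran}(\pi)$ in its natural order, and renaming each $z\in\mathrm{dom}(\pi)$ as $\pi(z)$. These valuations have three properties.

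(i) If $\pi$ is total, then $I_\pi$ is a countermodel of $G_n$, by Lemma 3(b).

(ii) If $\pi$ is not total, then $I_\pi$ is a model of $G_n$. Otherwise, by Lemma 3(a), $I$ would violate an instance that omits an element of $Z$.

(iii) If $\rho$ extends $\pi$, and an atom $A$ mentions no element of $\mathrm{ran}(\rho)\setminus\mathrm{ran}(\pi)$, then $I_\rho(A)=I_\pi(A)$. Indeed, both values can be read from the same atom over $Z\cup C$.

Let $\mathcal B$ be a box consisting of countermodels. We claim that if $\pi$ is undefined on $e$ elements of $Z$, then at most $e!\,v^e$ total extensions $\rho$ of $\pi$ satisfy $I_\rho\in\mathcal B$.

This is clear for $e=0$. If $e>0$, then $I_\pi\notin\mathcal B$ by (ii). So there is an atom $A$ at which $\mathcal B$ does not allow the value $I_\pi(A)$. By (iii), each $\rho$ that we are counting sends one of the $e$ unplaced elements into the support of $A$. There are at most $ev$ choices for that element and its image. By induction, each choice has at most $(e-1)!\,v^{e-1}$ completions. This proves the claim.

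Apply the claim to the empty placement. There are $j!\binom nj$ total placements, so (i) and Lemma 1 give $j!\binom nj\le 2s(n)\,j!\,v^j$. □

**Theorem 3 (The two problems without order)** *Let $\Pi$ be a nontrivial order-free program of degree $d$. Then there are constants $0<\sigma\le\tau$ such that*

$$s(n)=(\sigma+o(1))\,n^d\qquad\text{and}\qquad t(n)=(\tau+o(1))\,n^d.$$

**Proof:** Anchored instances are $(d,a)$-narrow. By Lemma 4 and Theorem 1, the hypothesis of Theorem 2 holds, so both limits exist. They are positive by Lemma 5 if $d\ge1$, and by nontriviality if $d=0$. □

Thus, for an order-free program, all the $k$-$m$-$n$ replacements together improve on the best choice of deletions by at most a constant factor.

The degree depends on more than classical logic. Consider the programs

$$\Pi_1=\{(p(X)\leftarrow not\ q(Y)),\ (\leftarrow q(X),not\ q(Y))\},$$
$$\Pi_2=\{(p(X)\leftarrow q(Y)),\ (\leftarrow q(X),not\ q(Y))\}.$$

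Classically, they differ only in the sign of $q$. For $\Pi_1$, the instances with $X=1$ or $Y=1$ suffice, so the degree is at most 1. For $\Pi_2$, let $q$ have the value 2 at $z_2$ and 1 elsewhere, and let $p$ have the value 1 at $z_1$ and 2 elsewhere. The only violated instance is $p(z_1)\leftarrow q(z_2)$, so the degree is 2.

Weak saturation is a special case of the deletion problem. Take the rules that make an edge predicate $e$ symmetric and add an edge whenever it completes a copy of the given hypergraph. Add the rule $e(\vec X)\leftarrow q(V_1,\dots,V_b)$, with the entries of $\vec X$ required to be distinct and with $b$ larger than the number of variables in the other rules. For each $q$-atom, the heads of the retained instances must generate all edges. So $t(n)$ is $n^b$ times the weak saturation number, plus $O(n^{b-1})$. The earlier results on that number have no counterpart of the statement about $s$.

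### 5.2 The Deletion Problem with Order

Now let $\Pi$ be any program. Lemma 4 no longer applies. For the rule $p(Y)\leftarrow p(X),X<Y$, we have $t(n)=n-1$, but every instance $p(x+1)\leftarrow p(x)$ must be kept. This suggests counting groups of nearby elements.

**Definition 4** *An* ordered $j$-witness *is a homogeneous valuation over an ordered set*

$$Z_0<C_0<Z_1<C_1<\dots<Z_j<C_j<Z_{j+1},$$

*where each block $C_i$ has $v$ elements and $Z=Z_0\cup\dots\cup Z_{j+1}$ has at most $v$. It must violate some instance, and the support of every instance that it violates must meet each of $Z_1,\dots,Z_j$. The* ordered degree *of $\Pi$ is the largest $j$ for which there is such a witness, or 0 if there is none.*

The sets $Z_0$ and $Z_{j+1}$ may be empty. The ordered degree is again at most $v$, and computable.

**Lemma 6** *Let $d$ be the ordered degree of $\Pi$, and let $L=(v+1)c+v$, with $c$ as in Lemma 2. Then every countermodel of $G_n$ violates a $(d,L)$-narrow instance.*

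**Proof:** We may assume $n>L$. Let $I$ be a countermodel, and let $j\le v$ be least such that $I$ violates a $(j,L)$-narrow instance. It suffices to construct an ordered $j$-witness.

Choose windows $W_1,\dots,W_j$ such that their union $U$ with the ends contains the support of a violated instance. Subject to this, make the sum of their left endpoints $x_1\le\dots\le x_j$ as large as possible.

By the minimality of $j$, no $W_i$ is contained in the ends. Hence $x_i\le n-L$. Moving $W_i$ one step to the right increases the sum, and removes at most the point $x_i$ from $U$. Our choice of windows therefore implies:

(i) $x_i$ lies neither in the ends nor in another of the windows;

(ii) every violated instance with support in $U$ mentions $x_i$.

Put $W_0=[L]$. By (i), $W_0<W_1<\dots<W_j$ are disjoint intervals, each with $L$ elements.

Let $Z\subseteq U$ be the support of a violated instance. Removing $Z$ from $W_i$ leaves at least $(v+1)c$ elements in at most $v+1$ intervals. So $W_i\setminus Z$ contains an interval $B_i$ of $c$ consecutive integers. By Lemma 2, there are $v$-element sets $C_i\subseteq B_i$ such that $I$ is homogeneous over $D=Z\cup C_0\cup\dots\cup C_j$.

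Each $C_i$ is an interval of $D$, so the blocks divide $Z$ into parts $Z_0,\dots,Z_{j+1}$ as in Definition 4. For $1\le i\le j$, the point $x_i$ belongs to $Z$ by (ii), and lies between $C_{i-1}$ and $C_i$. Thus $x_i\in Z_i$. Since $D\subseteq U$, (ii) shows that the restriction of $I$ to $D$ is an ordered $j$-witness. □

**Lemma 7** *If there is an ordered $j$-witness, then $t(n)=\Omega(n^j)$.*

**Proof:** Stretch the blocks of the witness to sizes $m_0,\dots,m_j\ge v$ with sum $n-|Z|$, and identify the resulting ordered set with $[n]$. There are $\Theta(n^j)$ choices of sizes. By Lemma 3, each gives a countermodel of $G_n$ in which every violated instance meets the images of all of $Z_1,\dots,Z_j$.

These images are nonempty intervals with at most $v$ elements, and their positions determine $m_0,\dots,m_j$. Each image has at most $v^2$ positions in which it meets the support of a given instance. So one instance is violated for at most $v^{2j}$ choices of sizes. A strongly equivalent subset of $G_n$ must contain a violated instance for every choice. □

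**Theorem 4 (The deletion problem)** *Let $\Pi$ be a nontrivial program, possibly with order comparisons, of ordered degree $d$. Then $t(n)=(\tau+o(1))n^d$ for some constant $\tau>0$.*

**Proof:** The limit exists by Lemma 6 and Theorems 1 and 2. It is positive by Lemma 7 if $d\ge1$, and by nontriviality if $d=0$. □

By Theorems 3 and 4, the two degrees of an order-free program are equal. From now on we call both of them the degree.

### 5.3 The Replacement Problem with Order

Lemma 5 has no analogue for ordered witnesses. A long rule can list all pairs of consecutive elements, and can use this list to say that something happens without saying where. The following *marker program* makes this precise:

$$\begin{array}{ll}
u(X)\leftarrow z(Z),\ X\le Z \qquad& w(X)\leftarrow z(Z),\ Z\le X\\
e(X,Y)\leftarrow z(Z),\ Z\le X & e(X,Y)\leftarrow z(Z),\ Y\le Z\\
z(X);u(Y)\leftarrow u(X),e(X,Y)\qquad & z(X)\leftarrow u(X),w(X)\\
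\leftarrow z(X),z(Y),\ X<Y.
\end{array}$$

Let $\Lambda=\{u(1),e(1,2),e(2,3),\dots,e(n-1,n),w(n)\}$.

**Lemma 8** *In every classical model of the grounding of the marker program over $[n]$, at most one $z$-atom is true, and one is true iff all atoms of $\Lambda$ are true. For each $p\in[n]$ there is a classical model $M_p$ in which $z(p)$ is true.*

**Proof:** The last rule gives uniqueness. If $z(p)$ is true, the first four rules give $\Lambda$, because every $x$ satisfies $p\le x$ or $x+1\le p$. Conversely, suppose that $\Lambda$ is true and every $z$-atom is false. The fifth rule gives $u(2),\dots,u(n)$ in turn, and then the sixth gives $z(n)$, a contradiction.

For the last assertion, let $M_p$ consist of $z(p)$, the atoms $u(x)$ with $x\le p$, the atoms $w(x)$ with $x\ge p$, and the atoms $e(x,y)$ with $x\ge p$ or $y\le p$. If $u(x)$ and $e(x,y)$ are true, then $x=p$ or $y\le p$, so the fifth rule holds. The other rules hold directly. □

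Let $\mathcal H$ be a finite nonempty family of graphs, each with at least two edges and no isolated vertices. A graph is *$\mathcal H$-free* if it has no subgraph isomorphic to a member of $\mathcal H$. Let $\kappa_{\mathcal H}(n)$ be the least number of $\mathcal H$-free graphs that cover the edges of the complete graph on $[n]$.

**Theorem 5 (The replacement problem with order)** *Let $\mathcal H$ be such a family, let $m$ be the largest number of edges of a member, and let $b=2m$. There is a program with order comparisons and without $not$ for which*

$$s(n)=\Theta\big(n^b\,\kappa_{\mathcal H}(n)\big)\qquad\text{and}\qquad t(n)=\Theta(n^{b+2}).$$

**Proof:** We write edges as pairs $(x,y)$ with $x<y$. Call an $m$-tuple of edges *constant* if all its entries are equal. Call it an *$\mathcal H$-tuple* if the set of its entries is the edge set of a copy of a member of $\mathcal H$. No tuple is of both kinds. An $m$-tuple of pairs is *admissible* if it is a tuple of edges of one of these two kinds. This depends only on the order type of its $2m$ coordinates.

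Let $\Gamma$ consist of the following rules:

- $2m$ copies of the marker program, with disjoint predicates. Their marker predicates are $z_i$ and $z_i'$, for $i\in[m]$.
- For each $i\in[m]$, the rules
$$g_i(X,Y)\leftarrow z_i(X),z_i'(Y),\qquad z_i(X)\leftarrow g_i(X,Y),\qquad z_i'(Y)\leftarrow g_i(X,Y).$$
- For each order type that is not admissible, the constraint whose body consists of $z_1(X_1),z_1'(Y_1),\dots,z_m(X_m),z_m'(Y_m)$ and comparisons describing that type.

The grounding $\Gamma_n$ has $O(n^b)$ rules. Our program is $\Gamma$ together with

$$\leftarrow q(V_1,\dots,V_b),\ g_1(X,Y),\dots,g_m(X,Y).\tag{3}$$

*The upper bound on $s$.* Let $\Lambda^*$ be the union of the $2m$ copies of $\Lambda$. Take a cover of the complete graph by $\kappa_{\mathcal H}(n)$ graphs that are $\mathcal H$-free. For each graph $F$ in the cover and each $q$-atom $\alpha$, form the rule

$$\{g_i(x,y): i\in[m],\ (x,y)\in[n]^2\setminus F\}\ \leftarrow\ \alpha,\ \Lambda^*.\tag{4}$$

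Consider a classical model of $\Gamma_n$. If it violates (4), then by Lemma 8 all the markers are present. They describe an admissible tuple whose edges all lie in $F$. Since $F$ is $\mathcal H$-free, the tuple is constant, so an instance of (3) is violated.

Conversely, suppose that an instance of (3) is violated. Then some $\alpha$ is true, all the markers are present, and they describe a constant tuple. Its edge lies in some $F$ in the cover. The corresponding rule (4) has a true body and a false head.

Thus $\Gamma_n$ together with the rules (4) is classically equivalent to $G_n$. Neither program contains $not$, so they are strongly equivalent. This gives $s(n)\le n^b\kappa_{\mathcal H}(n)+O(n^b)$.

*The lower bound on $s$.* For a $q$-atom $\alpha$ and an admissible tuple $\vec\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)$, define a valuation $I(\alpha,\vec\varepsilon)$ with values in $\{0,2\}$ as follows. The only true $q$-atom is $\alpha$. If $\varepsilon_i=(x,y)$, the copies of the marker program for $z_i$ and $z_i'$ are interpreted by $M_x$ and $M_y$, and the only true $g_i$-atom is $g_i(x,y)$.

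This valuation satisfies $\Gamma_n$, and it is a countermodel of $G_n$ iff $\vec\varepsilon$ is constant. The values of the atoms belonging to index $i$ depend only on $\varepsilon_i$.

Consider the valuations $I(\alpha,(\varepsilon,\dots,\varepsilon))$ that lie in one box of countermodels. They all have the same $\alpha$, since otherwise mixing would give a model in which every $q$-atom is false. Their edges $\varepsilon$ form an $\mathcal H$-free graph, since otherwise mixing would give the model $I(\alpha,\vec\varepsilon)$ for an $\mathcal H$-tuple $\vec\varepsilon$. So each of the $n^b$ atoms $\alpha$ needs at least $\kappa_{\mathcal H}(n)$ boxes of its own. Lemma 1 gives $2s(n)\ge n^b\kappa_{\mathcal H}(n)$.

*The bounds on $t$.* Each of the $n^b\binom n2$ valuations $I(\alpha,(\varepsilon,\dots,\varepsilon))$ violates exactly one instance, and these instances are distinct. None of them can be deleted. On the other hand, $|G_n|=O(n^{b+2})$. □

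Write $\mathrm{ex}(n,\mathcal H)$ for the largest number of edges in an $\mathcal H$-free graph on $[n]$. We use two known results. For the four-cycle, $\mathrm{ex}(n,\{C_4\})=O(n^{3/2})$ (Kővári, Sós, & Turán, 1954). For every rational $\rho$ with $1<\rho<2$, there is a finite family $\mathcal H$ with $\mathrm{ex}(n,\mathcal H)=\Theta(n^\rho)$ (Bukh & Conlon, 2018).

**Corollary 1** *There is a program with order comparisons for which $s(n)=\Theta(n^{17/2})$ and $t(n)=\Theta(n^{10})$. For every rational $\theta\in(0,1)$, there are an integer $b$ and a program with order comparisons for which $s(n)=n^{b+\theta+o(1)}$.*

**Proof:** For the first assertion take $\mathcal H=\{C_4\}$, so that $b=8$. We recall the standard proof that $\kappa_{\mathcal H}(n)=\Theta(\sqrt n)$. The lower bound follows from the bound on $\mathrm{ex}$. For the upper bound, take a prime $p=O(\sqrt n)$ with $p^2\ge n$, and regard the vertices as distinct pairs of residues modulo $p$. Give the edge between $x$ and $y$ the color $x_1y_1+x_2+y_2$ modulo $p$. A monochromatic cycle $x,y,x',y'$ would satisfy $(x_1-x_1')(y_1-y_1')=0$. The equality of the colors would then force $x=x'$ or $y=y'$.

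For the second assertion, take a family with $\mathrm{ex}(n,\mathcal H)=\Theta(n^{2-\theta})$. Its members have at least two edges, and removing their isolated vertices changes nothing for large $n$. Counting edges gives $\kappa_{\mathcal H}(n)=\Omega(n^\theta)$. A randomly permuted extremal graph contains a given edge with probability $\Theta(n^{-\theta})$. By the union bound, $O(n^\theta\log n)$ independent copies cover all edges with positive probability. Now apply Theorem 5. □

A general determination of the exponent of $s$ for programs with order would thus also determine the exponent of $\mathrm{ex}(n,\mathcal H)$ for every finite family as above.

## 6. Program Simplification

Lemmas 4 and 6 let a grounder attain the optimal exponent for deletion without testing any instance for redundancy. It finds $d$ and the constant $a$ or $L$ once, and then generates only the anchored or the narrow instances.

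For order-free programs, the deletions are local. By Lemma 4, each deleted instance follows from at most $k=|G_{a+v}|$ retained ones. So a single $k$-1-0 problem, with $k$ independent of $n$, justifies all of them. The simplification can even be made before grounding.

**Corollary 2** *Given an order-free program $\Pi$ of degree $d$, one can compute a number $a$ and a program $\Pi'$ with the following properties. Each rule of $\Pi'$ has at most $d$ variables and may mention elements of $[a]$. For all $n\ge a$, instantiating $\Pi'$ over $K\cup[n]$ gives a program strongly equivalent to $G_n$. No program with fewer than $d$ variables in each rule does this for all large $n$.*

**Proof:** In each rule of $\Pi$, replace the variables in all possible ways by elements of $K\cup[a]$ and by variables $Y_1,\dots,Y_d$. The instances of the resulting program are exactly the anchored instances, so Lemma 4 applies. A program with fewer than $d$ variables in each rule has $O(n^{d-1})$ instances, which is too few by Lemma 5. □

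We next consider the cost of finding the degree.

**Lemma 9** *Suppose that the grounding of a program over $[n]$ has a model. After adding the rule $\leftarrow q(X_1,\dots,X_b)$, where $q$ is a new predicate, we have $s(n)\ge n^b/2$.*

**Proof:** Extend the model by giving one $q$-atom the value 2 and the others the value 0. This gives $n^b$ countermodels. Mixing any two of them gives a model, so no box in Lemma 1 contains two of them. □

**Theorem 6 (Computing the degree)** *Deciding whether a given program has degree at least a given $j$ is NEXPTIME-complete. Hardness holds already for order-free programs and $j=1$.*

**Proof:** For $j\ge1$, guess an ordered $j'$-witness with $j'\ge j$. Its domain has at most $v+(v+1)v$ elements, so it can be written down and checked in exponential time.

For hardness, we use the NEXPTIME-completeness of satisfiability for $\exists^*\forall^*$ sentences without equality or function symbols (Lewis, 1980). Skolem constants and defining predicates turn such a sentence, in polynomial time, into an equisatisfiable set of function-free clauses. Write each clause as a constraint, and add $\leftarrow q(X)$ with $q$ new.

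A valuation $I$ satisfies a ground constraint iff $\{A:I(A)\ge1\}$ satisfies it classically. So by Herbrand's theorem, for every $n\ge1$, the grounded clauses have a model iff the sentence is satisfiable. If they do, Lemma 9 and Theorem 3 show that the degree is at least 1. If they do not, then $G_n\simeq_{se}\{\leftarrow\}$, and the degree is 0. □

Lin and Chen found their theorems by experiments in small languages. Measuring $s(n)$ for small $n$ is not a reliable way to find the degree. Let $N_1=6$ and $N_{i+1}=2^{N_i/2}$, so that the sequence begins $6,\ 8,\ 16,\ 256,\ 2^{128}$.

**Theorem 7 (Small domains)** *For each $b\ge1$ there is an order-free program with eight rules and $O(b)$ symbols such that $s(n)\ge n^b/2$ for all $n\le N_b$, but $s(n)=1$ for all sufficiently large $n$.*

**Proof:** Take the rules

$$p_1(X_1,\dots,X_b);\cdots;p_6(X_1,\dots,X_b)\leftarrow$$
$$\leftarrow p_i(X_1,\dots,X_b),\ p_i(X_2,\dots,X_{b+1}),\ X_1\ne X_2,\dots,X_b\ne X_{b+1}\qquad(1\le i\le6)$$

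and $\leftarrow q(X_1,\dots,X_b)$.

Call a tuple *proper* if its neighboring entries differ. Call a coloring of the proper $k$-tuples *good* if, for every proper $(k+1)$-tuple, its first $k$ entries and its last $k$ entries get different colors. The first seven rules have a model over $[n]$ iff the proper $b$-tuples have a good coloring with six colors.

For large $n$, Ramsey's theorem gives $b+1$ elements whose increasing $b$-tuples all have one color. So there is no model, and $s(n)=1$.

For small $n$ we use the color reduction of Cole and Vishkin (1986). Suppose that the proper $k$-tuples have a good coloring by strings of $l$ bits. Given a proper tuple $(x_1,\dots,x_{k+1})$, find the first position at which the colors of $(x_1,\dots,x_k)$ and $(x_2,\dots,x_{k+1})$ differ. Color the tuple by this position and the bit that the color of $(x_1,\dots,x_k)$ has there. If two overlapping tuples $(x_1,\dots,x_{k+1})$ and $(x_2,\dots,x_{k+2})$ choose the same position, they record different bits. So this is a good coloring with $2l$ colors.

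If $n\le N_b$, the 1-tuples have a good coloring with $N_b$ colors. After $b-1$ reductions, the proper $b$-tuples have one with $N_1=6$ colors. Lemma 9 now gives $s(n)\ge n^b/2$. □

For these programs the degree is 0, and any $a$ for which the conclusion of Lemma 4 holds must exceed $N_b$. So no elementary function of the length of the program bounds the constant needed in that lemma.

## 7. Concluding Remarks and Future Work

For nontrivial order-free programs, one computable integer governs how far a full grounding can be simplified under strong equivalence, and deleting instances attains that exponent. With order comparisons, the same remains true of deletion, but replacement can be polynomially better and can have a fractional exponent.

Three questions remain. We have proved that the coefficients $\sigma$ and $\tau$ exist, but have not determined them. For programs with order, we do not know whether $s(n)=\Theta(t(n))$ is decidable, or whether $\log s(n)/\log n$ converges for every nontrivial program. Finally, Theorem 7 rules out a practical general bound on the constants $a$ and $L$, so it would be useful to find classes of programs for which they are small.
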